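\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\p}[1]{\widetilde{#1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{question}{Problem}
\newenvironment{preview}[1]{\par\medskip\noindent\textbf{Theorem~\ref{#1}.}\itshape}{\par\medskip}

\title{Where do the eigenvectors of the sample covariance matrix go?\\
An optimal local law for all sub-gaussian distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How does an eigenvector of the covariance matrix split among the eigenvectors of the sample covariance? We prove that one matrix fixed-point equation gives the answer for every distribution whose one-dimensional marginals have light tails. With $m$ samples, the prediction has small relative error on spectral windows as narrow as $m^{-1/2}$, up to logarithms, and no deterministic prediction can do better over this class. Nothing is assumed about the dimension, the spectrum, the dependence between coordinates, or the concentration of quadratic forms. In particular, the result covers data for which the Marchenko--Pastur law is false. We deduce nearly optimal Wasserstein bounds for eigenvector overlaps and eigenvalues, and an explicit Cauchy law for the leakage of principal components under power-law decay.
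\end{abstract}

\section{Introduction}

Principal component analysis replaces the covariance $C$ of an $n$-dimensional random vector $x$ by the sample covariance $\p C$ of $m$ observations. To control $\|\p C-C\|$, it suffices to control the length of $x$ and the tails of its one-dimensional marginals~\cite{vershynin,tikhomirov}. Loukas~\cite{loukas} asked a finer question in similar generality: how large is the inner product between an eigenvector $\p u_i$ of $\p C$ and an eigenvector $u_j$ of $C$? He observed that eigenvectors leak mostly into their neighbors on the eigenvalue axis. He also bounded the leakage in terms of $|\lambda_i-\lambda_j|$, under a side condition on the sample eigenvalue $\p\lambda_i$. Other upper bounds for spectral projectors can be found in~\cite{kl,rw,jw}.

Our aim is to compute the leakage, while still making assumptions only on marginals. For a unit vector $v$, such as $u_j$, we study the probability measure
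\begin{align}
\p\mu_v=\sum_{i=1}^n\inner{\p u_i}{v}^2\,\delta_{\sqrt{\p\lambda_i}},
\end{align}
which we call the \emph{leakage profile} of $v$. Its average over an orthonormal basis is the distribution of the numbers $\p\lambda_i^{1/2}$, so it describes the eigenvalues as well.

We find that the profile is always nearly deterministic. There is a measure $\mu_v$, obtained from the law of $x$ by a convergent iteration, such that
\begin{align}\label{eq:intro}
\E\,\W(\p\mu_v,\mu_v)=O\Big(\|x\|_{\Psi_2}\,\frac{\log^3m}{\sqrt m}\Big).
\end{align}
Here $\W$ is the $1$-Wasserstein distance, $\|x\|_{\Psi_2}$ is the largest sub-gaussian norm of a marginal, and the constant is absolute. The rate is optimal up to the logarithm. Behind~\eqref{eq:intro} lies our main result, a \emph{local law}: the two measures agree up to a factor $1+o(1)$ after smoothing at any scale slightly above $m^{-1/2}$. It holds for all $n$ and at all locations, including spectral edges and isolated eigenvalues.

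To our knowledge, no local law was previously available under assumptions on marginals alone. The Marchenko--Pastur theorem~\cite{mp}, its eigenvector version~\cite{lp}, and the anisotropic local law of Knowles and Yin~\cite{ky} give predictions that depend on the distribution only through $C$. Such predictions rest on the concentration of quadratic forms $x^\top Ax$~\cite{bz,yaskov}. The most general local laws of this type are those of Fan, Ma, Paquette and Wang~\cite{fmpw} and of Ma and Misiakiewicz~\cite{mm}. They reach the finer scale $m^{-1+\epsilon}$, which we do not recover. However, they assume $n\asymp m$, a regular spectral domain, and concentration of quadratic forms at the Gaussian rate. As noted in~\cite{fmpw}, the last assumption and the Marchenko--Pastur law itself can fail for a Gaussian vector multiplied by a bounded random scalar. The dimension-free theory of ridge regression in~\cite{cm} also uses concentration of quadratic forms, and works away from the spectrum.

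Beyond that assumption, global laws are known for elliptical distributions~\cite{elkaroui} and for mixtures of concentrated distributions~\cite{bgc,louart}. Boedihardjo~\cite{boedihardjo} obtained compound free Poisson limits for the eigenvalues for a class of vectors with bounded fourth marginal moments. Our equation is that of a matrix-valued compound free Poisson law in the sense of Speicher~\cite{speicher}, so the novelty lies in its range of validity and its accuracy. Closest in spirit is the theory of intrinsic freeness~\cite{bbvh,bvh}. It passes through a Gaussian model and needs every summand $x_kx_k^\top/m$ to be small in norm, which fails for isotropic data with $n\asymp m$.

Our proof reveals the samples one at a time and subtracts their predicted effect. This combines the barrier method~\cite{bss,sv} with the method of characteristics~\cite{hl,vsw}. The new ingredient is a stability theorem for the fixed-point equation, with an absolute constant, for exactly the kind of error that this procedure leaves behind.

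\section{Problem statement and main results}

Let $x_1,\dots,x_m$, with $m\ge2$, be independent copies of $x\in\mathbb R^n$, and put
\[
C=\E[xx^\top],\qquad \p C=\frac1m\sum_{k=1}^m x_kx_k^\top .
\]
These are the actual and sample covariance when $x$ is centered, although centering is never used. Their eigenpairs are $(\lambda_j,u_j)$ and $(\p\lambda_i,\p u_i)$, in decreasing order. By restricting to its range, we take $C$ to be invertible.

\begin{question}
Can the leakage profile $\p\mu_v$ be predicted from the law of $x$, whatever the dimension and the dependence between coordinates? If so, at what resolution?
\end{question}

Our error bounds involve only marginals. Fix any $p\ge4$ for which $x$ has finite $p$-th moments, and define
\begin{align}\label{eq:parameters}
\sigma=m^{8/p}\sup_{\|v\|=1}\|v^\top x\|_{L^p},\qquad
\tau=m^{8/p}\sup_{v^\top Cv=1}\|v^\top x\|_{L^p},\qquad
\kappa=\sup_{v^\top Cv=1}\E(v^\top x)^4 .
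\end{align}
The letters $K$ and $c$ denote large and small positive absolute constants that may change between occurrences. The constants $K_\kappa$ and $c_\kappa$ may also depend on an upper bound for $\kappa$. The choice $p=\max\{4,\log m\}$ gives $\sigma\le K\|x\|_{\Psi_2}\sqrt{\log m}$ for sub-gaussian vectors, and $\tau\le K\log m$ for log-concave ones.

To look at a window of width $\eta>0$ around $t\in\mathbb R$, we set $s=\eta-\ii t$ and $R(s)=(sI+\p C/s)^{-1}$. Indeed,
\begin{align}
\re v^\top R(s)v=\frac12\sum_{i=1}^n\inner{\p u_i}{v}^2\sum_{\pm}\frac{\eta}{\eta^2+(t\pm\p\lambda_i^{1/2})^2}.
\end{align}
The prediction for $R(s)$ is the complex symmetric matrix $M(s)$ with positive definite real part that solves
\begin{align}\label{eq:main}
M(s)^{-1}=sI+\E\bigg[\frac{xx^\top}{s+x^\top M(s)x/m}\bigg].
\end{align}
Lemma~\ref{lemma:existence} shows that it exists, is unique, and defines a probability measure $\mu_v$ on $[0,\infty)$ for each unit vector $v$ by
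\begin{align}\label{eq:measure}
v^\top M(s)v=\int\frac{s}{s^2+a^2}\,\mu_v(da).
\end{align}
Replacing $x^\top Mx$ by its mean in~\eqref{eq:main} would give the Marchenko--Pastur equation. We keep it random.

\subsection{Perturbation arguments}

The first part of the analysis is deterministic. Near the spectrum, equation~\eqref{eq:main} is only weakly contracting, and its rate of contraction varies with the direction. Theorem~\ref{theorem:stability} shows that this does no harm if the error in each direction is a small fraction of the contraction in that direction. The proof is a maximum principle and needs no regularity of the solution.

\subsection{Spectral concentration}

The second part shows that sampling errors have this form. The outcome is our main theorem.

\begin{preview}{theorem:local}
Let $\eta_0=K\sigma\log^{3/2}m/\sqrt m$. For every $v\in\mathbb R^n$ and every $s$ with $\eta=\re s\ge\eta_0$, with probability at least $1-Km^{-3}$,
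\[
\big|v^\top R(s)v-v^\top M(s)v\big|\le\frac{\eta_0}{\eta}\,\re v^\top M(s)v .
\]
\end{preview}

The dimension does not appear, and the error is relative to the predicted mass in the window. When the eigenvalues decay, one also wants the width of the window to shrink with its location. This is possible wherever the effective dimension $d(\lambda)=\sum_l\lambda_l/(\lambda_l+\lambda)$ is somewhat smaller than the sample size.

\begin{preview}{theorem:relative}
Let $\theta_0=K_\kappa\tau\log^{3/2}m/\sqrt m$. If $\tau^2d(|s|^2)\le c_\kappa m$ and $\eta\ge\theta_0|s|$, then for every $v\in\mathbb R^n$, with probability at least $1-K_\kappa m^{-3}$,
\[
\big|v^\top R(s)v-v^\top M(s)v\big|\le\frac{\theta_0|s|}{\eta}\,\re v^\top M(s)v .
\]
\end{preview}

Section~\ref{sec:pca} removes the smoothing, proves~\eqref{eq:intro}, and shows that the power $m^{-1/2}$ cannot be improved. It then treats $\lambda_l=l^{-\alpha}$ for a class of distributions with dependent coordinates. There, the profile of $u_j$ is asymptotically a Cauchy law whose relative width is an explicit multiple of $j/m$.

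\section{Perturbation arguments}

Throughout this section and the next, $s$ is fixed and $\eta=\re s>0$. We write $y=x/\sqrt m$ and $y_k=x_k/\sqrt m$. The symbols $\E_y$ and $\Prob_y$ refer to a fresh copy $y$, with everything else held fixed.

\subsection{Basic observations}

A complex matrix $A$ is called \emph{accretive} here if $A=A^\top$ and $\re A\succ0$. For symmetric matrices, the entrywise real part coincides with the Hermitian part. For real $H\succeq 0$ and $w\in\mathbb C^n$, put $\|w\|_H^2=w^*Hw$. If $A$ is accretive, then so is $R=A^{-1}$, and
\begin{align}\label{eq:ward}
\re v^\top Rv=\|Rv\|_{\re A}^2\qquad(v\in\mathbb R^n).
\end{align}
Moreover, $\re A\succeq aI$ implies $\|R\|\le1/a$. We use the notation
\[
q_R(y)=y^\top Ry,\qquad g_R(y)=\frac1{s+q_R(y)} .
\]
Any number $g=1/(s+q)$ with $\re q\ge0$ satisfies
\begin{align}\label{eq:g}
|g|\le1/\eta,\qquad |g|\re q\le1,\qquad \re g=|g|^2(\eta+\re q).
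\end{align}

We need a version of~\eqref{eq:main} in which some samples have been absorbed into a matrix $A$ and $r$ samples remain.

\begin{lemma}\label{lemma:existence}
For accretive $A$ and $r\ge0$, the equation
\[
M^{-1}=A+r\,\E_y[g_M(y)\,yy^\top]
\]
has a unique accretive solution $\Phi_r(A)$, which is measurable in $A$. The matrix $M(s)=\Phi_m(sI)$ has the representation~\eqref{eq:measure}, with $\int a^2\mu_v(da)=v^\top Cv$.
\end{lemma}

\begin{proof}
We follow~\cite{hrs}. The Earle--Hamilton theorem~\cite{eh} states that a holomorphic self-map of a bounded domain, whose image stays at positive distance from the boundary, has a unique fixed point that attracts all iterates. Let $\re A\succeq aI$ with $a>0$, and consider
\[
F(M)=\big(A+r\E_y[g_Myy^\top]\big)^{-1}
\]
on the accretive matrices of norm less than $2/a$. By~\eqref{eq:ward} and~\eqref{eq:g},
\[
\|F(M)\|\le1/a,\qquad \re F(M)\succeq a\big(\|A\|+r\E\|y\|^2/\eta\big)^{-2}I .
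\]
So the theorem applies, and every accretive solution lies in this domain.

The iterates started from $A^{-1}$ are continuous in $A$, which gives measurability. For $A=sI$ they are holomorphic and locally bounded in $s$, so $M(s)$ is holomorphic. Uniqueness gives $M(\bar s)=\overline{M(s)}$. As $s\to+\infty$ we have $M(s)^{-1}=sI+C/s+o(1/s)$, and hence
\[
v^\top M(s)v=s^{-1}-s^{-3}v^\top Cv+o(s^{-3}).
\]
By the Nevanlinna representation, $v^\top M(s)v$ is the integral of $1/(s+\ii a)$ against a symmetric probability measure with second moment $v^\top Cv$. We let $\mu_v$ be its image under $a\mapsto|a|$.
\end{proof}

\subsection{Stability of the fixed point}

By~\eqref{eq:g}, the real part of $A+r\E_y[g\,yy^\top]$ is the sum of $r\E_y[|g|^2(\re q)\,yy^\top]$ and of the \emph{damping matrix}
\[
D(A,r,g)=\re A+r\eta\,\E_y[|g|^2yy^\top].
\]
The first term propagates errors and the second absorbs them. Accordingly, we measure errors against the second.

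\begin{theorem}\label{theorem:stability}
Let $A$ and $R$ be accretive, $r\ge0$, $M=\Phi_r(A)$, and $0<\delta\le1/16$. Suppose that
\[
R^{-1}=A+\Delta+r\,\E_y[\hat g(y)\,yy^\top],\qquad \hat g=\frac1{s+\hat q},
\]
for a measurable function $\hat q$ on $\mathbb R^n$ with $\re\hat q\ge0$. Put $D=D(A,r,\hat g)$ and $D'=D(A,r,g_M)$, and assume that
\begin{itemize}
\item[(a)] $|\hat q(v)-q_R(v)|\le\delta\|Rv\|_D^2$ for all $v\in\mathbb R^n$;
\item[(b)] $\|H^{-1/2}\Delta H^{-1/2}\|\le\delta$ for some real $H\succ0$ with $H\preceq D$ and $H\preceq D'$.
\end{itemize}
Then $|q_R(v)-q_M(v)|\le32\,\delta\re q_R(v)$ for all $v\in\mathbb R^n$.
\end{theorem}

\begin{proof}
For $v\ne0$ write
\[
a=\re q_R(v),\quad b=\|Rv\|_D^2,\quad a'=\re q_M(v),\quad b'=\|Mv\|_{D'}^2,\quad \hat a=a-\delta b .
\]
From~\eqref{eq:ward}, \eqref{eq:g} and (b),
\begin{align}\label{eq:balance}
r\E_y\big[|\hat g|^2(\re\hat q)\,|y^\top Rv|^2\big]\le a-(1-\delta)b,\qquad
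r\E_y\big[|g_M|^2(\re q_M)\,|y^\top Mv|^2\big]=a'-b'.
\end{align}
Together with (a), this gives $\re\hat q(v)\ge\hat a\ge(1-2\delta)b$. Thus $\hat a$, $a'$ and $b$ are positive definite quadratic forms in $v$. Since $|\hat q(v)|=O(\|v\|^2)$, the number
\[
\rho=\sup_{v\ne0}\frac{|\hat q(v)-q_M(v)|}{\sqrt{\re\hat q(v)\,\re q_M(v)}}
\]
is finite. Let $\rho_1=\max\{\rho,16\delta\}$. Subtracting the two equations gives
\[
R-M=R\Big(-\Delta+r\E_y\big[\hat g\,g_M\,(\hat q-q_M)\,yy^\top\big]\Big)M .
\]
We apply the Cauchy--Schwarz inequality twice, first under $\E_y$ using~\eqref{eq:balance} and then in $\mathbb R^2$:
\begin{align}
|q_R(v)-q_M(v)|&\le\delta\sqrt{bb'}+\rho\sqrt{(a-(1-\delta)b)(a'-b')}\notag\\
&\le\rho_1\sqrt{\big(b/4+a-(1-\delta)b\big)a'}\ \le\ \rho_1\sqrt{(\hat a-b/2)\,a'} .\label{eq:contraction}
\end{align}

Suppose that $\rho\ge16\delta$. The definition of $\rho$ gives $\re\hat q(v)-a'\le\rho\sqrt{a'\re\hat q(v)}$, whence $\sqrt{\hat a/a'}\le1+\rho$. As $\delta(1+\rho)\le\rho/8$, we obtain $\delta b\le\rho\sqrt{\hat aa'}\,b/(8\hat a)$. Combining (a) with~\eqref{eq:contraction},
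\[
|\hat q(v)-q_M(v)|\le\rho\sqrt{\hat aa'}\Big(1-\frac b{4\hat a}\Big)+\delta b
\le\rho\Big(1-\frac b{8\hat a}\Big)\sqrt{a'\re\hat q(v)} .
\]
The ratio $b/\hat a$ has a positive lower bound over $v\neq0$, so this contradicts the definition of $\rho$.

Therefore $\rho_1=16\delta\le1$, and~\eqref{eq:contraction} yields $|q_R(v)-q_M(v)|\le16\delta\sqrt{aa'}$. This in turn implies $\sqrt{a'/a}\le2$, and the claim follows.
\end{proof}

\subsection{Adding one sample}

If we add a sample and remove its predicted effect, the change in the inverse has mean zero up to a second-order term.

\begin{lemma}\label{lemma:step}
Let $R$ be accretive with $\re R^{-1}\succeq I/8$. Suppose that $\E_y[|g_R|\,|w^\top y|^2]\le\beta\|w\|^2$ for all $w\in\mathbb C^n$, where $\beta\le1/32$. Put
\[
B=\E_y[g_Ryy^\top],\qquad R'=(R^{-1}-B)^{-1},\qquad Y(y)=g_{R'}(y)\,R'yy^\top R' .
\]
Then $R'$ is accretive, $\|R'w\|\le2\|Rw\|$, and $|g_{R'}|\le2|g_R|$. Moreover,
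\[
(R^{-1}-B+yy^\top/s)^{-1}=R-\big(Y(y)-\E_yY\big)+\mathcal E,
\]
where $|u^\top\mathcal Ew|\le K\beta^2\|Ru\|\,\|Rw\|$ for all $u,w\in\mathbb C^n$.
\end{lemma}

\begin{proof}
We have $\|B\|\le\beta$, $\|R\|\le8$ and $R'=(I-RB)^{-1}R$, which gives the first two claims. Since $R'-R=R'BR$, identity~\eqref{eq:ward} shows that
\[
|q_{R'}(y)-q_R(y)|\le2\beta\|Ry\|^2\le16\beta\re q_R(y).
\]
By~\eqref{eq:g}, $|g_{R'}-g_R|\le16\beta|g_{R'}|$. Hence $|g_{R'}|\le2|g_R|$, and $B'=\E_y[g_{R'}yy^\top]$ satisfies $\|B'-B\|\le32\beta^2$.

By the Sherman--Morrison formula, the inverse in the statement equals $R'-Y(y)$. Also $\E_yY=R'B'R'$. Using $R=R'-RBR'$, we get
\[
\mathcal E=R'BR-R'B'R'=R'(B-B'-BRB)R' ,
\]
and the middle factor has norm at most $40\beta^2$.
\end{proof}

\section{Spectral concentration}

We now pass from $M(s)=\Phi_m(sI)$ to $R(s)=\Phi_0(sI+\p C/s)$. Both local laws follow from the same argument, with different choices of a real matrix $H\succ0$ and a number $\varepsilon>0$ such that
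\begin{align}\label{eq:H}
m^{8/p}\,\|w^\top y\|_{L^p}\le\varepsilon\sqrt\eta\,\|w\|_H\qquad(w\in\mathbb R^n).
\end{align}
The triangle inequality in $L^{p/2}$ extends~\eqref{eq:H} to $w\in\mathbb C^n$. For such $w$ and any measurable set $\B\subset\mathbb R^n$, the Markov and Cauchy--Schwarz inequalities give
\begin{align}\label{eq:tails}
\Prob_y\big(|w^\top y|^2>\varepsilon^2\eta\|w\|_H^2\big)\le m^{-8},\qquad
\E_y\big[|w^\top y|^2\mathbf 1_\B\big]\le\varepsilon^2\eta\|w\|_H^2\sqrt{\Prob_y(\B)} .
\end{align}

\subsection{Revealing half of the samples}

\begin{lemma}\label{lemma:half}
Assume~\eqref{eq:H} and $\varepsilon\sqrt{\log m}\le c$. Let $2\le r\le m$ be an integer, $A$ a fixed accretive matrix, and $M=\Phi_r(A)$. Suppose that $D(A,r,g_M)\succeq H$. Put $h=\lfloor r/2\rfloor$ and $A^+=A+\sum_{k\le h}y_ky_k^\top/s$. For each $v\in\mathbb R^n$, outside an event of probability $Km^{-4}$, the condition $\re A^+\succeq H$ implies
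\[
\big|v^\top\big(\Phi_{r-h}(A^+)-M\big)v\big|\le K\varepsilon\sqrt{\log m}\,\re v^\top Mv .
\]
\end{lemma}

\begin{proof}
For real invertible $L$, the statement is invariant under the substitution
\[
(y,\,v,\,A,\,H,\,M)\mapsto(Ly,\ Lv,\ LAL^\top,\ LHL^\top,\ L^{-\top}ML^{-1}).
\]
We may therefore assume $D(A,r,g_M)=I$, so that $H\preceq I$.

\medskip\noindent\emph{Step 1: the path.}
Set $R_0=M$, abbreviate $q_k=q_{R_k}$ and $g_k=g_{R_k}$, and define
\[
R_{k+1}^{-1}=R_k^{-1}-\E_y[g_kyy^\top]+y_{k+1}y_{k+1}^\top/s .
\]
Equivalently,
\begin{align}\label{eq:path}
R_k^{-1}=A+\frac1s\sum_{l\le k}y_ly_l^\top+\E_y[f_k\,yy^\top],\qquad f_k=rg_0-\sum_{l<k}g_l .
\end{align}
Let $\B_k$ be the set of $y\in\mathbb R^n$ such that $|q_l(y)-q_0(y)|>\re q_0(y)/16$ for some $l\le k$. We stop the construction at the first time $T$ at which $T=h$ or $\Prob_y(\B_T)>m^{-2}$. We claim that the path is well defined up to this stopping time, with
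\begin{align}\label{eq:floor}
\re R_k^{-1}\succeq I/8\qquad(k\le T).
\end{align}
This holds for $k=0$. Let $1\le k\le T$, and assume it for smaller indices. Outside $\B_{k-1}$, for $l<k$, relations~\eqref{eq:g} give
\begin{align}\label{eq:gl}
|g_l|\le2|g_0|,\qquad |g_l-g_0|\le2|g_0|^2|q_l-q_0|\le\re g_0/8 .
\end{align}
On this set, therefore, $\re f_k\ge(r-9k/8)\re g_0\ge r\eta|g_0|^2/4$. Everywhere, $|f_k|\le2r/\eta$. Consequently,
\[
\re f_k\ge r\eta|g_0|^2/4-(3r/\eta)\mathbf 1_{\B_{k-1}} .
\]
By~\eqref{eq:tails} and~\eqref{eq:path}, $\re R_k^{-1}\succeq(1/4-3\varepsilon^2)I$, which proves~\eqref{eq:floor}.

For $k<T$, we split according to $\B_k$ and use $r\eta\E_y[|g_0|^2yy^\top]\preceq I$ to find
\begin{align}\label{eq:variance}
\E_y\big[|g_k|^2|w^\top y|^2\big]\le\Big(\frac4{r\eta}+\frac{\varepsilon^2}{m\eta}\Big)\|w\|^2\le\frac5{r\eta}\|w\|^2 .
\end{align}
Since $\E_y|w^\top y|^2\le\varepsilon^2\eta\|w\|^2$, Lemma~\ref{lemma:step} applies to $R_k$ with $\beta=\varepsilon\sqrt{5/r}$. We denote its matrices by $R_k'$ and $Y_k$.

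\medskip\noindent\emph{Step 2: a martingale bound.}
Fix a nonzero $v\in\mathbb R^n$, a time $k_0<h$, and a nonzero $u\in\mathbb C^n$ that may depend on $y_1,\dots,y_{k_0}$. For $k_0\le k<T$, put $\Lambda_k=\|R_ku\|\,\|R_kv\|$.

Replace $u^\top Y_k(y_{k+1})v$ by zero unless $|w^\top y_{k+1}|^2\le\varepsilon^2\eta\|w\|^2$ for both $w=R_k'u$ and $w=R_k'v$. Given the past, this changes the variable with probability at most $2m^{-8}$. By~\eqref{eq:tails}, it changes the conditional mean by at most $K\varepsilon^2m^{-4}\Lambda_k$. The truncated variable has modulus at most $4\varepsilon^2\Lambda_k$, because $|g_{R'_k}|\le1/\eta$. By~\eqref{eq:variance}, its conditional second moment is at most
\[
\varepsilon^2\eta\|R_k'u\|^2\;\E_y\big[|g_{R_k'}|^2|y^\top R_k'v|^2\big]\le K\varepsilon^2\Lambda_k^2/r .
\]
Hence, outside an event of probability $2m^{-7}$,
\[
u^\top(R_{k+1}-R_k)v=\Lambda_k\big(X_{k+1}+O(\varepsilon^2/r)\big)\qquad(k_0\le k<T).
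\]
Here the $X_{k+1}$ are martingale differences, set to zero for $k\ge T$. They are bounded by $K\varepsilon^2$ and have conditional variance at most $K\varepsilon^2/r$.

Freedman's inequality~\cite{freedman} states that a real martingale started at zero, with increments at most $b$ in modulus and total conditional variance at most $V$, ever exceeds $z$ with probability at most $\exp(-z^2/(2V+2bz))$. Let $\Lambda_k^*=\max_{k_0\le l\le k}\Lambda_l$, and apply the inequality to the real and imaginary parts of $\sum_k(\Lambda_k/\Lambda_k^*)X_{k+1}$, with both signs. With probability at least $1-m^{-7}$, all partial sums have modulus at most $K\varepsilon\sqrt{\log m}$. As $\Lambda_k^*$ is nondecreasing, summation by parts shows that, with probability at least $1-3m^{-7}$,
\begin{align}\label{eq:martingale}
|u^\top(R_l-R_{k_0})v|\le\delta\max_{k_0\le k<l}\|R_ku\|\,\|R_kv\|\qquad(k_0<l\le T),
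\end{align}
where $\delta=K\varepsilon\sqrt{\log m}$. By the choice of $c$, we may assume $\varepsilon^2\le\delta\le10^{-4}$.

\medskip\noindent\emph{Step 3: comparison with the endpoint.}
Use~\eqref{eq:martingale} with $(k_0,u)=(0,v)$, and also with $(k_0,u)=(k,\overline{R_kv})$ on the event $k<T$, for each $k<h$. All these bounds hold together with probability at least $1-3m^{-6}$.

By~\eqref{eq:ward} and~\eqref{eq:floor}, the first choice gives
\[
|q_l(v)-q_0(v)|\le\delta\max_{k<l}\|R_kv\|^2\le8\delta\max_{k<l}\re q_k(v).
\]
Induction then shows that $\re q_l(v)\le2\re q_0(v)$ for $l\le T$.

Next, let $k\le T$ maximize $\|R_kv\|$. If $k<T$, the second choice and $\|R_l\|\le8$ give
\[
\|R_kv\|^2\le\|R_kv\|\,\|R_Tv\|+8\delta\|R_kv\|^2 .
\]
In all cases $\|R_kv\|\le2\|R_Tv\|$. We have proved that
\begin{align}\label{eq:omega}
\omega(v):=\max_{l\le T}|q_l(v)-q_0(v)|\le\min\big\{16\delta\re q_0(v),\ 4\delta\|R_Tv\|^2\big\}.
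\end{align}

Let $\B$ be the random set of vectors in $\mathbb R^n$ that violate~\eqref{eq:omega}. Each fixed vector belongs to $\B$ with probability at most $3m^{-6}$. By Fubini's theorem and Markov's inequality, outside an event of probability $Km^{-4}$, we have $\Prob_y(\B)\le m^{-2}$ and the vector $v$ of the statement is not in $\B$. We assume both from now on. Since $\B_T\subset\B$, it follows that $T=h$.

\medskip\noindent\emph{Step 4: the endpoint nearly solves the new equation.}
Let $r^+=r-h$, so that $r^+\ge r/2\ge h$. Outside $\B$, define
\[
\hat g=\frac{f_h}{r^+}=g_0+\frac1{r^+}\sum_{l<h}(g_0-g_l),\qquad \hat q=\frac1{\hat g}-s .
\]
By~\eqref{eq:gl} and~\eqref{eq:omega}, $|\hat g-g_0|\le2|g_0|^2\omega\le|g_0|/2$, and so $|\hat q-q_0|\le4\omega$. Therefore $\re\hat q\ge0$ and
\[
|\hat q(y)-q_h(y)|\le5\omega(y)\le20\delta\|R_hy\|^2 .
\]
On $\B$, define $\hat q=q_h$ and $\hat g=g_h$, so that both properties hold everywhere. Equation~\eqref{eq:path} becomes
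\[
R_h^{-1}=A^++\Delta+r^+\E_y[\hat g\,yy^\top],\qquad \Delta=\E_y\big[(f_h-r^+g_h)\mathbf 1_\B\,yy^\top\big].
\]
Since $|f_h-r^+g_h|\le2r/\eta$, estimate~\eqref{eq:tails} gives $\|H^{-1/2}\Delta H^{-1/2}\|\le2\varepsilon^2$. It also gives
\[
D(A^+,r^+,\hat g)\succeq\re A+\frac{r\eta}8\,\E_y\big[|g_0|^2\mathbf 1_{\B^c}\,yy^\top\big]\succeq\frac{1-\varepsilon^2}8I\succeq\frac I{16}.
\]
If $\re A^+\succeq H$, both damping matrices in Theorem~\ref{theorem:stability} dominate $H$. That theorem then applies with $320\delta$ in place of $\delta$, and yields
\[
|v^\top(R_h-\Phi_{r^+}(A^+))v|\le K\delta\re q_h(v).
\]
Adding~\eqref{eq:omega} completes the proof.
\end{proof}

We iterate this estimate, solving the equation afresh after each round.

\begin{lemma}\label{lemma:all}
Assume~\eqref{eq:H}, $\varepsilon\log^{3/2}m\le c$, and $D(sI,m,g_{M(s)})\succeq H$. Put $A_1=sI+\sum_{k\le m/2}y_ky_k^\top/s$. For each $v\in\mathbb R^n$, with probability at least $\Prob(\re A_1\succeq H)-Km^{-3}$,
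\[
|v^\top(R(s)-M(s))v|\le K\varepsilon\log^{3/2}m\;\re v^\top M(s)v .
\]
\end{lemma}

\begin{proof}
Start from $(A,r)=(sI,m)$ and apply Lemma~\ref{lemma:half} repeatedly, each time conditionally on the samples already revealed. The matrix $\re A$ only increases, so on the event $\re A_1\succeq H$ the hypotheses hold in every round. After $\lceil\log_2m\rceil$ rounds we reach $r=1$ and $A=sI+\sum_{k<m}y_ky_k^\top/s$.

Two comparisons remain. First, apply Theorem~\ref{theorem:stability} with $r=0$, $R=\Phi_1(A)$, $\hat q=q_R$, $\Delta=\E_y[g_Ryy^\top]$ and $\delta=\varepsilon^2$. It replaces $\Phi_1(A)$ by $A^{-1}$ with relative error $32\varepsilon^2$. Second, by the Sherman--Morrison formula, \eqref{eq:tails} and~\eqref{eq:ward}, with probability at least $1-m^{-8}$,
\[
|v^\top(R(s)-A^{-1})v|\le\eta^{-1}|y_m^\top A^{-1}v|^2\le\varepsilon^2\|A^{-1}v\|_H^2\le\varepsilon^2\re v^\top A^{-1}v .
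\]
Each of these $O(\log m)$ comparisons changes the quadratic form by at most $K\varepsilon\sqrt{\log m}$ times its current real part. The total relative error is at most
\[
(1+K\varepsilon\sqrt{\log m})^{O(\log m)}-1\le K\varepsilon\log^{3/2}m.\qedhere
\]
\end{proof}

\subsection{The whole spectrum}

\begin{theorem}\label{theorem:local}
Let $\eta_0=K\sigma\log^{3/2}m/\sqrt m$. For every $v\in\mathbb R^n$ and every $s$ with $\eta=\re s\ge\eta_0$, with probability at least $1-Km^{-3}$,
\[
\big|v^\top R(s)v-v^\top M(s)v\big|\le\frac{\eta_0}{\eta}\,\re v^\top M(s)v .
\]
\end{theorem}

\begin{proof}
Take $H=\eta I$ and $\varepsilon=\sigma/(\eta\sqrt m)$ in Lemma~\ref{lemma:all}. Condition~\eqref{eq:H} is the definition of $\sigma$. Both the damping matrix and $\re A_1$ dominate $\eta I$.
\end{proof}

\subsection{Decaying spectra}

To obtain a relative resolution, we take $H$ proportional to $C$. The necessary lower bound on the damping is supplied by Lemma~\ref{lemma:damping} below.

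\begin{theorem}\label{theorem:relative}
Let $\theta_0=K_\kappa\tau\log^{3/2}m/\sqrt m$. If $\tau^2d(|s|^2)\le c_\kappa m$ and $\eta\ge\theta_0|s|$, then for every $v\in\mathbb R^n$, with probability at least $1-K_\kappa m^{-3}$,
\[
\big|v^\top R(s)v-v^\top M(s)v\big|\le\frac{\theta_0|s|}{\eta}\,\re v^\top M(s)v .
\]
\end{theorem}

\begin{proof}
Dividing $x$ and $s$ by $|s|$, we may assume $|s|=1$. Condition~\eqref{eq:H} holds with
\[
H=\frac{\eta\,C}{192\kappa^2},\qquad \varepsilon=\frac{\sqrt{192}\,\kappa\tau}{\eta\sqrt m},
\]
and Lemma~\ref{lemma:damping} gives $D(sI,m,g_{M(s)})\succeq H$. We have $\re A_1=\eta(I+S)$, where $S=m^{-1}\sum_{k\le h}x_kx_k^\top$ and $h=\lfloor m/2\rfloor$. By Lemma~\ref{lemma:all}, it suffices to show that
\[
I+S\succeq C/(192\kappa^2)\quad\text{with probability at least }1-e^{-cm/\kappa^2}.
\]

We use the small-ball method of~\cite{km}. Let $w^\top Cw=1$. If $\|w\|\ge1$, there is nothing to prove. The remaining vectors satisfy $\|w\|_{I+C}^2\le2$. For $\varphi(a)=\min\{|a|,1\}$, the Paley--Zygmund inequality gives $\E\varphi(w^\top x)\ge1/(4\kappa)$. Symmetrization and contraction give
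\[
\E\sup_{\|w\|^2_{I+C}\le2}\Big|\frac1h\sum_{k\le h}\varphi(w^\top x_k)-\E\varphi(w^\top x)\Big|\le4\sqrt{2d(1)/h}\le\frac1{16\kappa},
\]
since $\tau\ge1$ and $c_\kappa$ is small. By the bounded differences inequality, the supremum is at most $1/(8\kappa)$ with the required probability. On that event,
\[
w^\top Sw\ge\frac hm\Big(\frac1h\sum_{k\le h}\varphi(w^\top x_k)\Big)^2\ge\frac1{192\kappa^2}
\]
for all the remaining vectors $w$.
\end{proof}

\begin{lemma}\label{lemma:damping}
If $\eta\ge|s|/m$ and $\tau^2d(|s|^2)\le c_\kappa m$, then $D(sI,m,g_{M(s)})\succeq\eta\,C/(8|s|^2)$.
\end{lemma}

\begin{proof}
Again assume $|s|=1$. Write $M=M(s)$, $q=q_M$, $g=g_M$ and $d=d(1)$, and define
\[
\psi=\E|1-sg|=\E|gq|,\qquad \hat C=\E[|g|\,xx^\top],\qquad N=\hat C^{1/2}M\hat C^{1/2},\qquad Q=\hat C(I+\hat C)^{-1}.
\]
We show that $\psi$ is small. The singular value decomposition of $N$ and the Cauchy--Schwarz inequality give $\psi\le\|N\|_1/m$, where $\|\cdot\|_1$ is the trace norm.

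We first bound the Frobenius norm of $N$, by an argument modeled on the saturated self-energy bound of~\cite{aek}. Let $y'$ be an independent copy of $y$, and put $G=\eta+\re q$. By~\eqref{eq:ward} and~\eqref{eq:g},
\[
m\,\E_{y'}\big[|g(y')|^2G(y')\,|y^\top My'|^2\big]\le G(y).
\]
Divide by $G(y)$, integrate over $y$, and symmetrize in $y$ and $y'$. The arithmetic--geometric mean inequality gives
\[
\|N\|_F^2=m^2\,\E\big[|g(y)|\,|g(y')|\,|y^\top My'|^2\big]\le m .
\]

Next, $\E[g\,xx^\top]=\hat C^{1/2}J\hat C^{1/2}$ with $\|J\|\le1$, so~\eqref{eq:main} reads $sN=\hat C(I-JN)$. Therefore $N=Q\big(N+(I-JN)/s\big)$. As $\|Q\|_F^2\le\tr Q$, we get
\[
\|N\|_1\le\tr Q+2\sqrt{m\tr Q}.
\]

To bound $\tr Q$, put $Z=x^\top(I+C)^{-1}x$. The concave function $X\mapsto\tr X(I+X)^{-1}$ lies below its tangent at $C$, so
\[
\tr Q\le d+\tr(I+C)^{-2}\hat C\le d+\E[|g|Z].
\]
Minkowski's inequality gives $\|Z\|_{L^{p/2}}\le m^{-16/p}\tau^2d$. Hence $\Prob(Z>\tau^2d)\le m^{-8}$ and $\E[Z\mathbf 1_{Z>\tau^2d}]\le m^{-4}\tau^2d$. Since $|g|\le m$ and $\E|g|\le1+\psi$, it follows that
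\[
\tr Q\le\tau^2d\,(3+\psi)\le c_\kappa m\,(3+\psi).
\]

Altogether, $\psi\le3\sqrt{c_\kappa}\,(3+\psi)$. For small $c_\kappa$ this forces $\psi\le1/(8\kappa)$, and so $\Prob(|g|<1/2)\le1/(4\kappa)$. By the Cauchy--Schwarz inequality, this event carries at most half of $\E(w^\top x)^2$ for every real $w$. Thus $\E[|g|^2xx^\top]\succeq C/8$, which proves the lemma.
\end{proof}

\subsection{How the distribution enters}

Write $\xi_l=u_l^\top x/\sqrt{\lambda_l}$ for the standardized coordinates. If $\xi_l^2=1$ for all $l$, the iteration in Lemma~\ref{lemma:existence} preserves the matrices $(sI+gC)^{-1}$ with scalar $g$. Equation~\eqref{eq:main} is then exactly the Marchenko--Pastur equation. So the classical prediction holds at the resolution of Theorem~\ref{theorem:local} for uncorrelated signs, whatever their higher-order dependence.

If instead the law of $\xi$ is invariant under sign changes of its coordinates, uniqueness forces $M(s)$ to be diagonal in the basis $(u_j)$. In this case
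\[
u_j^\top M(s)u_j=\Big(s+\lambda_j\E\big[\xi_j^2\,g_{M(s)}(y)\big]\Big)^{-1},
\]
and the profile of $u_j$ depends on how $\xi_j^2$ correlates with the other squared coordinates.

\section{Principal component estimation}\label{sec:pca}

In practice one keeps the sample components whose eigenvalues exceed a threshold $t^2$. The part of $u_j$ that survives is
\[
\p\mu_{u_j}(t,\infty)=\sum_{i:\,\p\lambda_i>t^2}\inner{\p u_i}{u_j}^2 .
\]
The next theorem predicts this quantity without requiring a gap at the threshold. Since the bound is in expectation, it can be summed over $j$ with any nonnegative weights. For the eigenvalues, let $\gamma_i$ be the average over $((i-1)/n,i/n)$ of the decreasing quantile function of $n^{-1}\sum_j\mu_{u_j}$.

\begin{theorem}\label{theorem:pca}
Let $\eta_0$ be as in Theorem~\ref{theorem:local}. For every unit vector $v$ and every $t>0$,
\begin{align}\label{eq:threshold}
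\E\big|\p\mu_v(t,\infty)-\mu_v(t,\infty)\big|\le K\int\frac{\eta_0}{|a-t|+\eta_0}\,\mu_v(da)+\frac Km .
\end{align}
Moreover,
\begin{align}\label{eq:wasserstein}
\E\,\W(\p\mu_v,\mu_v)\le\frac{K\sigma\log^{5/2}m}{\sqrt m},\qquad
\frac1n\sum_{i=1}^n\E\big|\p\lambda_i^{1/2}-\gamma_i\big|\le\frac{K\sigma\log^{5/2}m}{\sqrt m}.
\end{align}
\end{theorem}

\begin{proof}
Let $\p\mu$ and $\mu$ be the symmetrizations of $\p\mu_v$ and $\mu_v$ on $\mathbb R$. For $s=\eta-\ii t$, put
\[
F(\eta)=v^\top(R(s)-M(s))v=\int\frac{(\p\mu-\mu)(da)}{\eta+\ii(a-t)} .
\]
We use the elementary relations
\[
\int_{\eta_0}^\infty\frac{b\,d\eta}{\eta^2+b^2}=\arctan\frac b{\eta_0},\qquad
\chi(b):=\int_{\eta_0}^\infty\frac{\eta_0\,d\eta}{\eta^2+b^2}\asymp\frac{\eta_0}{|b|+\eta_0}.
\]
The indicator of $b>0$ differs from $\frac12+\frac1\pi\arctan(b/\eta_0)$ by at most $K\chi(b)$. In addition,
\[
\int\chi(a-t)\,(\p\mu-\mu)(da)=\int_{\eta_0}^\infty\frac{\eta_0}\eta\re F(\eta)\,d\eta .
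\]
It follows that
\[
|\p\mu(t,\infty)-\mu(t,\infty)|\le K\int_{\eta_0}^\infty|F(\eta)|\,d\eta+K\int\chi(a-t)\,\mu(da).
\]

For each $\eta\ge\eta_0$, Theorem~\ref{theorem:local} bounds $|F(\eta)|$ outside an event of probability $Km^{-3}$. On that exceptional event we use $|F(\eta)|\le\eta^{-2}\int|a|\,(\p\mu+\mu)(da)$, whose $L^2$ norm is at most $2\sigma/\eta^2$. Thus
\[
\E|F(\eta)|\le\frac{\eta_0}\eta\re v^\top M(s)v+\frac{K\sigma}{m^{3/2}\eta^2}.
\]
The integral of the right side over $\eta\ge\eta_0$ is at most $\int\chi(a-t)\mu(da)+K/m$. This proves~\eqref{eq:threshold}.

The distance $\W(\p\mu_v,\mu_v)$ is the integral over $t>0$ of $|\p\mu_v(t,\infty)-\mu_v(t,\infty)|$. By~\eqref{eq:threshold}, the range $t\le\sigma\sqrt m$ contributes at most $K\eta_0\log m$ in expectation. By Chebyshev's inequality, the rest contributes at most $2\sigma/\sqrt m$. The eigenvalue bound follows by averaging over $v=u_1,\dots,u_n$, because $\W$ is jointly convex and equals the $L^1$ distance between quantile functions.
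\end{proof}

\medskip\noindent\textbf{Optimality.}
Let $n\le m$, and let $x$ be a uniform random sign vector multiplied by an independent scalar $\rho$ that is uniform on $\{1,2\}$. Then $\|x\|_{\Psi_2}\le K$. For each coordinate vector $v$, the second moment of $\p\mu_v$ equals $m^{-1}\sum_k\rho_k^2$, which has Gaussian fluctuations of order $m^{-1/2}$. Also, $\|\p C\|\le K$ with probability tending to one.

Testing against the Lipschitz function $\min\{a^2,K\}$ shows that $\E\W(\p\mu_v,\mu)\ge c/\sqrt m$ for large $m$ and \emph{every} deterministic measure $\mu$. The same holds for the distribution of the $\p\lambda_i^{1/2}$. For $n=1$, $t=\sqrt{\lambda_1}$ and $m^{-1/2}\le\eta\ll1$, the relative fluctuations of $R(s)$ are of order $1/(\eta\sqrt m)$. Hence, over sub-gaussian distributions, the Wasserstein bound and Theorem~\ref{theorem:local} can be improved only by logarithmic factors.

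\medskip\noindent\textbf{The shape of the leakage.}
We end by computing the localization observed in~\cite{loukas} for power-law spectra. Cauchy profiles are known for deformed Wigner matrices~\cite{ab,benigni}. Here they arise for dependent data, with a width that is not determined by the covariance.

We assume that the squared coordinates fluctuate around a common random level $\zeta$. Precisely, for fixed $\nu>0$ and $V\ge0$,
\begin{align}\label{eq:level}
\E[\zeta\,\xi\xi^\top]=\nu I,\qquad \E\Big|\sum_la_l(\xi_l^2-\zeta)\Big|^2\le V\sum_l|a_l|^2\quad\text{for all }a\in\mathbb C^n .
\end{align}
Gaussian data satisfy this with $\zeta=\nu=1$. It also holds for $\xi=\sqrt\zeta\,\xi'$, where $\xi'$ is standard Gaussian or is any vector of centered uncorrelated signs, and $\zeta\ge0$ is bounded, independent of $\xi'$, and of mean one. In that case $\nu=\E\zeta^2$.

\begin{corollary}
Let $\lambda_l=l^{-\alpha}$ for $l\le n$, with $\alpha>1$ fixed. Assume~\eqref{eq:level}, and that $\|\xi\|_{\Psi_2}$ stays bounded as $m\to\infty$. Suppose that
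\[
\sqrt m\log^2m\ll j\ll m/\log m,\qquad n/j\to\infty .
\]
Then, for fixed $a<b$ and $\Gamma=\pi\nu/\alpha$, we have in probability
\[
\sum_{i:\ a<\frac mj(\p\lambda_i/\lambda_j-1)<b}\inner{\p u_i}{u_j}^2\ \longrightarrow\ \frac1\pi\int_a^b\frac{\Gamma\,dt}{\big(t+\Gamma\cot(\pi/\alpha)\big)^2+\Gamma^2}.
\]
\end{corollary}

\begin{proof}
Rescale so that $\lambda_j=1$, and let $\theta=j/m$. Fix $w\in\mathbb C$ with $\im w>0$. Implicit constants may depend on $w$ and on the fixed parameters. Put
\[
z=1+\theta w,\qquad s=-\ii\sqrt z,\qquad c_\alpha=\frac\pi\alpha\Big(\cot\frac\pi\alpha+\ii\Big),\qquad \phi=1-\nu c_\alpha\theta .
\]
Then $|s|\to1$, $\eta\asymp\theta$, and $\re(\phi/s)>0$ for large $m$. We show that the accretive matrix $R_\circ=(sI+\phi C/s)^{-1}$ nearly solves~\eqref{eq:main}. We have
\[
s\,g_{R_\circ}(y)=\frac1{1+Z},\qquad Z=\sum_la_l\xi_l^2,\qquad a_l=\frac{f(l/j)}m,\qquad f(t)=\frac1{\phi-zt^\alpha}.
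\]

Since $z/\phi=1+O(\theta)$ has positive imaginary part of order $\theta$, we have $|f(t)|=O\big(1/(|1-t^\alpha|+\theta)\big)$. The total variation of $f$ is therefore $O(1/\theta)=o(j)$. Furthermore,
\[
\int_0^\infty f(t)\,dt=\frac1\phi\Big(-\frac z\phi\Big)^{-1/\alpha}\frac{\pi/\alpha}{\sin(\pi/\alpha)}\longrightarrow c_\alpha .
\]
Comparing sums with integrals gives
\[
\sum_la_l=(c_\alpha+o(1))\theta,\qquad \sum_l|a_l|=O\big(\theta\log(1/\theta)\big),\qquad \sum_l|a_l|^2=O(1/m)=o(\theta^2).
\]

By~\eqref{eq:level}, $Z=c_\alpha\theta\zeta+o(\theta)$ in $L^2$. The sub-exponential norm of $Z$ is $O(\theta\log(1/\theta))$. Hence $\|Z\|_{L^4}^2=o(\theta)$, and $\Prob(|Z|>1/2)$ decays faster than any power of $\theta$. Since $|sg_{R_\circ}|=O(1/\theta)$ everywhere, expanding $1/(1+Z)$ yields
\[
s\,g_{R_\circ}=1-c_\alpha\theta\zeta+o(\theta)\quad\text{in }L^2 .
\]
By~\eqref{eq:level} and the boundedness of $\kappa$, the matrix $\Delta=\phi C/s-\E[g_{R_\circ}xx^\top]$ satisfies $\|C^{-1/2}\Delta C^{-1/2}\|=o(\theta)$.

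Take $p=\log m$, so that $\tau^2=O(\log m)$, and note that $d(|s|^2)=O(j)$. The damping matrix of $M(s)$ dominates $H=\eta C/16$ by Lemma~\ref{lemma:damping}. So does that of $R_\circ$, because $|g_{R_\circ}|\ge1/2$ with probability tending to one and $\kappa$ is bounded. Theorem~\ref{theorem:stability} thus applies with $\hat q=q_{R_\circ}$ and $\delta=o(1)$. Theorem~\ref{theorem:relative} applies as well, with $\theta_0=o(\theta)$. Together they give $u_j^\top R(s)u_j/u_j^\top R_\circ u_j\to1$ in probability. In other words,
\[
\sum_i\frac{\inner{\p u_i}{u_j}^2}{(\p\lambda_i-1)/\theta-w}\ \longrightarrow\ \frac1{-\nu c_\alpha-w}.
\]
The limit is the Stieltjes transform of the stated Cauchy law, and $w$ was arbitrary.
\end{proof}

The eigenvector $u_j$ thus spreads over a window of relative half-width $\pi\nu j/(\alpha m)$. Such a window contains on the order of $j^2/m$ eigenvalues of $C$. Up to logarithms, the corollary covers the whole range from $j\approx\sqrt m$, where the window holds a single eigenvalue, to $j\approx m$, where its width is comparable to $\lambda_j$.

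\section{Conclusions}

We have shown that light tails of the marginals suffice for equation~\eqref{eq:main} to predict the leakage of eigenvectors and the distribution of eigenvalues of a sample covariance matrix. The prediction holds in every dimension, at a resolution that is optimal over sub-gaussian distributions up to logarithms.

Two questions are left open. The first concerns heavy tails. With $p$ bounded moments our resolution is $m^{8/p-1/2}$ up to logarithms, which is informative only for $p>16$, and we do not know the best exponent. The second concerns individual eigenpairs. Our results control sums over spectral windows. They do not exclude a few outlying eigenvalues, and they do not identify single inner products where eigenvalues are spaced more closely than the resolution.

\end{document}
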